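# Near-Monotonic True Return in Inverse Reinforcement Learning and the Sample Cost of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability guarantees in inverse reinforcement learning (IRL) concern the likelihood of the expert or a related surrogate. Learning curves report the *true return*, which the learner never observes. We show that the true return can be controlled too, and we determine the cost. In finite-horizon problems with linear rewards, we require that the expected return never fall more than $\Delta$ below its previous best. This must hold simultaneously for every normalized reward under which the expert is at least as good as the initial policy.

Our main result concerns unknown dynamics from a finite class of log-size about $B$, with coverability $C$ and horizon $H$. Given the expert's feature expectations to accuracy $O(\Delta)$, our algorithm meets the requirement in every episode, with high probability. It imitates the expert to accuracy $\Delta$ after $\tilde O(HCB/\Delta^2)$ episodes. When demonstrations are few, this is worst-case optimal up to logarithms, both for accuracy $\Delta$ alone and for stability with constant accuracy. The algorithm enumerates models, and a variant runs in polynomial time in tabular problems with finitely many rewards.

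Learners that only see rollouts of a black-box RL solver, called on bounded-norm rewards, face a different law. With Euclidean features of unrestricted dimension they need $\Theta(\Delta^{-3})$ episodes, against $O(\Delta^{-2})$ without stability.

## 1 Introduction

A forward reinforcement learning (RL) algorithm can test each update against the reward, and this is what allows monotonic improvement in Trust Region Policy Optimization (TRPO) [1]. An IRL algorithm has no such test, because the reward is what it is looking for.

Recent work therefore makes a surrogate monotone. Chen et al. [2] use the likelihood of the expert, in Trust Region Reward Optimization (TRRO) and its practical version PIRO. Diwan et al. [3] use a dual objective. Chen et al. also ask how stability, imitation performance and sample efficiency can be balanced, and they measure stability by true-return curves. A rising likelihood does not control those curves (Proposition 1). This leaves a **gap**: *can a learner that never sees the reward keep its true return from falling, and how many samples does that take?*

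Our **key insight** is that protecting all candidate rewards at once confines the learner to a straight line in feature space, from the initial policy toward the expert (Sec. 3). The learner can also explore along this line. At the first point where plausible models disagree, the policy is still safe and is already informative.

Throughout, the true reward lies in a known linear class. Our contributions are as follows.

- **The exact trust region.** With a KL penalty, the TRRO surrogate shrinks the return gap of every reward by the same factor. For nondegenerate features in dimension at least two, KL balls are the only convex trust regions that protect all rewards. (Sec. 4)
- **A first-order algorithm.** Moving the target of gradient-based IRL along the line limits drops to $\Delta$, at the usual iteration bound. This needs a smooth feature norm and accurate feature estimates. (Sec. 5)
- **The optimal sample cost (main result).** For finite model classes, drops of at most $\Delta$ and a final gap $\varepsilon\le1/2$ take $\tilde\Theta(HCB/\min\{\Delta,\varepsilon\}^2)$ episodes in the worst case. Every executed policy counts. The lower bound is for small $\min\{\Delta,\varepsilon\}$ and for learners with few complete demonstrations. (Secs. 6.1 and 6.2)
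- **A price for black-box methods.** In unrestricted dimension, learners that act through an RL solver on bounded-norm rewards pay an extra factor $1/\Delta$, and this is tight. (Sec. 6.3)

To our knowledge, these are the first IRL guarantees on the whole true-return curve under unknown dynamics. They give the inverse problem a guarantee on the same quantity that TRPO controls in the forward problem.

## 2 Preliminaries

Consider finite state and action sets $\mathcal S,\mathcal A$, a horizon $H$, a known initial distribution and kernels $P_1,\dots,P_{H-1}$. Policies may depend on history, so a mixture of policies is a policy. The initial policy $\pi_0$ is Markov and gives every action positive probability.

Features $\phi_h(s,a)\in\mathbb R^d$ are known. For a fixed norm, $\Phi(\tau)=\sum_h\phi_h(s_h,a_h)$ satisfies $\|\Phi(\tau)\|\le1$ for every state-action sequence $\tau$. Write
$$\mu(\pi)=\mathbb E^\pi\Phi,\qquad J(\pi,w)=\langle w,\mu(\pi)\rangle,\qquad \mathcal U=\{\mu(\pi)\}.$$
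The true reward has dual norm $\|w\|_*\le1$. A finite class of $d$ rewards corresponds to the $\ell_\infty$ norm.

The expert $\pi_E$ is arbitrary. Put $\mu_E=\mu(\pi_E)$ and $\mu_0=\mu(\pi_0)$. Our algorithms use demonstrations only through an estimate $\hat\mu_E$. Error $\zeta$ with probability $1-\delta$ takes $O(\zeta^{-2}\log(d/\delta))$ demonstrations for $\ell_\infty$, and $O(\zeta^{-2}\log(1/\delta))$ for $\ell_2$.

### 2.1 Maximum Entropy RL

Let $\mathrm{KL}(\pi\|\pi')$ be the divergence between trajectory laws. For a reward parameter $\theta$, define
$$Q_h=\langle\theta,\phi_h\rangle+P_hV_{h+1},\qquad V_h(s)=\log\sum_a\pi_0(a|s)e^{Q_h(s,a)},\qquad \pi_\theta=\pi_0\,e^{Q-V},$$
with $Q_H=\langle\theta,\phi_H\rangle$. Uniform $\pi_0$ gives ordinary maximum entropy RL. Let $V(\theta)=\mathbb E V_1(s_1)$ and $\mu_\theta=\mu(\pi_\theta)$. Telescoping gives, for every $\pi$,
$$\mathrm{KL}(\pi\|\pi_\theta)=V(\theta)-\langle\theta,\mu(\pi)\rangle+\mathrm{KL}(\pi\|\pi_0).\tag{1}$$
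Hence $V$ is convex, $\nabla V(\theta)=\mu_\theta$, and
$$\mathrm{KL}(\pi_\theta\|\pi_{\theta+z})=V(\theta+z)-V(\theta)-\langle z,\mu_\theta\rangle.\tag{2}$$
Let $y=\mu_{\theta+z}-\mu_\theta$. The two divergences between $\pi_\theta$ and $\pi_{\theta+z}$ sum to $\langle z,y\rangle$, and each is at least $\frac12\|y\|^2$ by Pinsker's inequality. Therefore
$$\langle z,y\rangle\ge\|y\|^2,\qquad V(\theta+z)\le V(\theta)+\langle z,\mu_\theta\rangle+\tfrac12\|z\|_*^2.\tag{3}$$

### 2.2 Maximum Likelihood IRL

Up to a constant, the expected log-likelihood of the expert is $\ell(\theta)=\langle\theta,\mu_E\rangle-V(\theta)$ [4]. By (1), $\ell\le D:=\mathrm{KL}(\pi_E\|\pi_0)$. For uniform $\pi_0$ we have $D\le H\log|\mathcal A|$.

### 2.3 Stability of the True Return

The *run* of a learner lists $\pi_0$, then every policy it executes, then its output. A reward $w$ with $\|w\|_*\le1$ is *admissible* if $J(\pi_E,w)\ge J(\pi_0,w)$. Under any other reward, successful imitation itself lowers the return. Define
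$$\text{drawdown}=\max_{w\text{ admissible}}\ \max_{j\le k}\,\big[J(\pi_j,w)-J(\pi_k,w)\big],\qquad \text{gap}=\|\mu(\pi_{\rm out})-\mu_E\|.$$

## 3 A Geometric View of Stable IRL

A monotone likelihood does not give small drawdown.

**Proposition 1.** *There is a one-step problem with two features, and a true reward for which the expert is uniquely optimal, with the following property. Gradient ascent increases $\ell$ at every step, yet the true return falls by more than $1/4$. This exceeds the expert's entire advantage over $\pi_0$.*

*Proof.* In Appendix A.1.

The next lemma identifies what is needed instead. Put $g=\mu_E-\mu_0$ and $m_t=\mu_0+tg$.

**Lemma 2.** *For any policies $\pi,\pi'$,*
$$\max_{w\text{ admissible}}\big[J(\pi,w)-J(\pi',w)\big]=\min_{\alpha\ge0}\|\mu(\pi')-\mu(\pi)-\alpha g\|.$$

*Proof.* The right side is $\min_{\alpha\ge0}\max_{\|w\|_*\le1}\langle w,\alpha g+\mu(\pi)-\mu(\pi')\rangle$. Exchange the minimum and the maximum. The inner value is $-\infty$ unless $\langle w,g\rangle\ge0$, and then it is attained at $\alpha=0$. ∎

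Say that a run *tracks within $\rho$* if there are positions $0=t_0\le t_1\le\dots\le t_{\rm out}=1$ with $\|\mu(\pi_k)-m_{t_k}\|\le\rho$ for all $k$. By Lemma 2, **tracking within $\Delta/2$ gives drawdown at most $\Delta$ and gap at most $\Delta/2$.** Conversely, a run with drawdown $\Delta$ stays within $\Delta$ of the ray from $\mu_0$ through $\mu_E$.

## 4 Trust Regions for the True Return

Let $\pi_{\rm old}=\pi_{\theta_{\rm old}}$ have feature expectation $\mu_{\rm old}$. In our notation, the surrogate of [2] is
$$\ell_{\rm old}(\theta)=\langle\theta,\mu_E-\mu_{\rm old}\rangle+\mathrm{KL}(\pi_{\rm old}\|\pi_0).$$
TRRO subtracts a multiple of the sup-norm change in the reward. In the discounted setting of [2], a change of size $\epsilon$ raises the surrogate by at most $2\epsilon/(1-\gamma)$. The prescribed penalty is larger, so the exact update leaves the reward unchanged. Identity (1) suggests another penalty, since $\ell(\theta)=\ell_{\rm old}(\theta)-\mathrm{KL}(\pi_{\rm old}\|\pi_\theta)$.

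**Theorem 3.** *Assume the features are nondegenerate, meaning that $\mathcal U$ has nonempty interior.*

*(a) For $\lambda>1$, the function $\ell_{\rm old}(\theta)-\lambda\,\mathrm{KL}(\pi_{\rm old}\|\pi_\theta)$ has a unique maximizer $\theta_{\rm new}$. It satisfies $\ell(\theta_{\rm new})\ge\ell(\theta_{\rm old})$ and, for every $w$,*
$$J(\pi_E,w)-J(\pi_{\theta_{\rm new}},w)=(1-1/\lambda)\big(J(\pi_E,w)-J(\pi_{\rm old},w)\big).$$

*(b) Let $d\ge2$, and let $T$ be a compact convex neighbourhood of $\theta_{\rm old}$. Call $T$ safe if, for every expert with $\mu_E\neq\mu_{\rm old}$, no maximizer of $\ell_{\rm old}$ over $T$ lowers $J(\cdot,w)$ for any $w$ with $J(\pi_E,w)\ge J(\pi_{\rm old},w)$. Then $T$ is safe if and only if $T=\{\theta:\mathrm{KL}(\pi_{\rm old}\|\pi_\theta)\le c\}$ for some $c>0$.*

*Proof.* In Appendix A.2.

The safe trust region is thus the trajectory-level form of the one in TRPO. However, the step is itself a moment-matching problem and requires the dynamics. The next two sections follow the same line with less information.

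## 5 Annealed Inverse Reward Optimization Algorithm

Let $G(x)=\frac12\|x\|^2$. Assume that $\nabla G$ is $\kappa$-Lipschitz from $\|\cdot\|$ to $\|\cdot\|_*$, with $\kappa\ge1$. We have $\kappa=1$ for $\ell_2$. For $\ell_\infty$, passing to an $\ell_p$ norm that is equivalent up to a constant gives $\kappa=O(\log d)$.

> **Algorithm 1: Annealed Inverse Reward Optimization (AIRO)**
>
> Set $\rho=\Delta/3$, $\theta_1=0$ and $t_0=0$. For $k=1,2,\dots$:
> 1. Solve the RL problem for $\theta_k$, execute the result, and estimate its feature expectation by $\hat\mu_k$. Write $\hat m_t=(1-t)\hat\mu_1+t\hat\mu_E$.
> 2. Let $t_k$ be the largest $t\in[t_{k-1},1]$ with $\|\hat\mu_k-\hat m_t\|\le\rho$, or $t_{k-1}$ if there is none. If $t_k=1$, output the current policy.
> 3. Set $\theta_{k+1}=\theta_k-\kappa^{-1}\nabla G(\hat\mu_k-\hat m_{t_k})$.

For $\ell_2$, this is likelihood ascent with $\hat\mu_E$ replaced by $\hat m_{t_k}$.

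**Theorem 4.** *Suppose $\|\hat\mu_E-\mu_E\|\le\rho/8$. Suppose also that $\hat\mu_k$ and the feature expectation of the $k$-th executed policy are within $\xi=\min\{\rho/8,\ \rho^2/(4\kappa\sqrt D)\}$ of $\mu_{\theta_k}$. Then AIRO tracks within $\Delta/2$ and stops after at most $36\kappa D/\Delta^2$ reward updates.*

*Proof.* In Appendix A.3.

For $\ell_2$, this is the order of the textbook bound for plain gradient ascent. As in [2], whatever the solver does internally is not counted in the run. Sec. 6.1 removes that idealization.

## 6 The Sample Cost of Stability

### 6.1 Unknown Dynamics

Let $H\ge2$ and $\Delta\le1$. Each $P_h$ is unknown and lies in a known finite class $\mathcal P_h$. A *model* $M$ is a choice of one kernel per step. Subscripts $M$ denote quantities computed in that model. For $\delta\le1/2$, put
$$\beta_h=\log(H|\mathcal P_h|/\delta),\qquad B=\sum_{h<H}\beta_h,\qquad C=\max_h\sum_{s,a}\max_\pi q_h^\pi(s,a),$$
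where $q_h^\pi$ is the true state-action distribution at step $h$. The coverability $C$ [5] is at most $|\mathcal S||\mathcal A|$ and can be independent of $|\mathcal S|$. The learner need not know it.

**Paths.** Set $\rho=\Delta/6$. Fix a strictly convex $\psi$ that is $\rho$-Lipschitz for $\|\cdot\|_*$, with $\psi(0)=0$ and $\psi\ge\frac\rho2\|\cdot\|_*$. For example, take $\frac\rho2\|\theta\|_*+c\big(\sqrt{1+\|\theta\|_2^2}-1\big)$ with small $c>0$.

Call $M$ *consistent* if some policy has $\|\mu_M(\pi)-\hat\mu_E\|\le\rho/3$. For such $M$ and $t\in[0,1]$, define
$$m_t^M=(1-t)\mu_M(\pi_0)+t\hat\mu_E,\qquad \theta_{M,t}=\arg\min_\theta\ V_M(\theta)-\langle\theta,m_t^M\rangle+\psi(\theta).$$
Let $\pi_{M,t}$ be the soft-optimal policy of $\theta_{M,t}$ in $M$. Each model thus proposes a path of penalized maximum likelihood rewards.

> **Algorithm 2: Consensus Inverse Reward Optimization (CIRO)**
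>
> Let $\mathcal C_1$ be the set of consistent models. For $k=1,2,\dots$:
> 1. Define the disagreement $W_k(\pi)=\max_{M,M'\in\mathcal C_k}\|\mu_M(\pi)-\mu_{M'}(\pi)\|$.
> 2. If $W_k(\pi_{M,t})<\rho$ for all $M\in\mathcal C_k$ and all $t$, output $\pi_{M,1}$ for any $M\in\mathcal C_k$.
> 3. Otherwise let $t_k$ be the *smallest* $t$ at which some $M\in\mathcal C_k$ has $W_k(\pi_{M,t})\ge\rho$. Execute this policy for one episode.
> 4. Form $\mathcal C_{k+1}$ by deleting each model whose step-$h$ log-likelihood, for some $h$, is more than $2\beta_h$ below the best in $\mathcal P_h$.

**Theorem 5 (main result).** *Suppose $P_h\in\mathcal P_h$ for all $h$ and $\|\hat\mu_E-\mu_E\|\le\Delta/18$. With probability at least $1-\delta$, CIRO stops after*
$$O\!\left(\frac{HCB}{\Delta^2}\log\frac{HCB}{\Delta}\right)$$
*episodes, and its run tracks within $\Delta/2$. In particular, its drawdown is at most $\Delta$ and its gap is at most $\Delta/2$.*

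*Proof.* In Appendix A.4.

Every executed policy is Markov and is soft-optimal for a learned reward in a candidate model. The bound does not depend on $d$, $D$ or the size of the learned rewards. CIRO enumerates models, but tabular problems admit an efficient variant.

**Theorem 6.** *Take the $\ell_\infty$ norm, no model class, and $\|\hat\mu_E-\mu_E\|\le\Delta/24$. There is an algorithm that solves two polynomial-size linear programs per episode and executes only Markov policies. With probability $1-\delta$, it tracks within $\Delta/2$ and stops after $\tilde O(H^2|\mathcal S|^2|\mathcal A|/\Delta^2)$ episodes.*

*Proof.* In Appendix A.5.

### 6.2 A Matching Lower Bound

**Theorem 7.** *Let $H\ge2$, $A\ge16$ and $m\ge3\log(10H)$ be integers. Let $N=(H-1)m$, $\Delta\le1/256$ and $\delta=1/4$. There are two state-only rewards, an initial policy, and kernel classes with $C\le5(A+2)$ and $B\le3N\log(NA+1)$, for which the following holds.*

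*Give a learner $\mu_E$ exactly and up to $N/16$ complete demonstrations. Suppose that, for every model in the class and every expert optimal for both rewards, it achieves one of the following with probability $3/4$ within $K$ episodes:*

*(i) gap at most $1/2$ and drawdown at most $\Delta$;*

*(ii) gap at most $\Delta$.*

*Then $K\ge2^{-15}(H-1)AN/\Delta^2$. Up to a logarithmic factor, this is $\Omega(HCB/\Delta^2)$.*

*Proof.* In Appendix A.6.

Theorems 5 and 7 give the law $\tilde\Theta(HCB/\min\{\Delta,\varepsilon\}^2)$ in this range of parameters. Stability costs only logarithmic factors down to the target accuracy. Below that, it costs as much as improving the accuracy itself.

The lower bound uses a reward under which the expert is barely better than $\pi_0$. A known advantage lowers the cost.

**Corollary 8.** *Let $\Delta\le a\le1$, and protect only rewards with $\langle w,g\rangle\ge a$. In the setting of Theorem 5, with $\|\hat\mu_E-\mu_E\|\le a/18$ and mixtures allowed, $\tilde O(HCB/(a\Delta))$ episodes give drawdown $\Delta$ and gap $a/2$ with probability $1-2\delta$.*

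*Proof.* In each episode, run CIRO with tolerance $a$ with probability $p=\Delta/a$, and run $\pi_0$ otherwise. These mixtures are within $\Delta/2$ of $m_{pt_k}$. A Chernoff bound gives the episode count. Passing from any earlier policy to the output changes a protected return by at least $(1-p)a-a/2-\Delta/2\ge-\Delta$. ∎

### 6.3 Black-Box Learners

Many IRL methods have no model and act only through an RL solver. In each episode, a *black-box learner with radius $R$* chooses a distribution over $\{\|\theta\|_2\le R\}$. It draws $\theta$ and sees one rollout of $\pi_\theta$, but not the policy itself. The executed policy is the resulting mixture, and the output has the same form.

**Theorem 9.** *Take the $\ell_2$ norm and $\Delta\le1/100$, and let $\mu_E$ be known.*

*(a) Given $\bar D\ge D$ and $R\ge c\bar D/\Delta^2$ for an absolute constant $c$, a black-box learner reaches gap $\Delta/2$ in $O(\Delta^{-2})$ episodes. Another reaches gap $\Delta/2$ with drawdown at most $\Delta$ in $O(\Delta^{-3})$ episodes. Both succeed with probability $3/4$, in every MDP and dimension.*

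*(b) For every $R$ there is a family of two-step problems, with $D=O(\Delta^{-2}\log(1/\Delta))$ and $d$ depending on $R$ and $\Delta$, with the following property. Every black-box learner that achieves gap at most $1/2$ and drawdown at most $\Delta$ with probability $3/4$ needs $\Omega(\Delta^{-3})$ episodes.*

*Proof.* In Appendix A.7.

## 7 Related Work

**Stable IRL.** The closest works are [2] and [3], which make the likelihood or a dual objective monotone. Earlier non-adversarial methods control a divergence to the expert [6] or prove convergence of the likelihood [4]. Agrawal et al. [7] show, under a fixed state distribution and local realizability, that a natural-gradient cross-entropy step toward a better teacher improves the reward. Our run-wide guarantee allows the state distribution to change and does not query the expert.

**Sample complexity of imitation.** Guarantees for apprenticeship learning [8, 9], adversarial imitation [10, 11] and min-max IRL [12] concern a final or averaged policy. They do not bound drops along the way.

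**Safe exploration.** Conservative and safe RL keep a known or observed criterion above a fixed threshold [13, 14, 15]. Mixing with a baseline and enlarging a certified set come from that literature and from [16]. Here no reward is observed, and the threshold rises with the learner's own past performance.

**Borrowed tools.** Natural-gradient flow for an exponential-family likelihood is known to move the mean along a line [17]. Theorem 3(a) is a discrete, causal version of this fact. Moving the target moments is the stepping idea of [18], and the update in AIRO is dual-space preconditioning [19]. We also use the coverability potential of [5], standard likelihood concentration [20], the bandit argument of [21], approachability [22] and a hidden-chain construction in the style of [23].

## 8 Conclusion

For linear rewards, an IRL algorithm can keep its unobserved true return nearly monotone. With a finite model class, this has the same worst-case sample cost as accuracy alone, up to logarithms. For black-box learners in high dimension, it costs a factor $1/\Delta$.

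**Limitations.** The true reward must lie in the linear class, and drawdown concerns expected returns. Theorem 5 needs a correct model class and is not computationally efficient in general. We do not claim that Theorem 6, Corollary 8 or the demonstration counts are optimal. We report no experiments.

**Future work.** The black-box upper bound uses mixtures. It remains open whether $\Delta^{-3}$ episodes suffice with a single reward per episode. The exact dependence on $d$ in that model is also open.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Use the $\ell_\infty$ norm and three actions with features $(0,0)$, $(1,-1)$ and $(1,0)$. The reward $w=(1/5,4/5)$ gives them values $0$, $-3/5$ and $1/5$. The expert plays the third action, and $\pi_0=(0.99-u,\,0.01,\,u)$.

The function $\ell$ is $2$-smooth in $\ell_2$ and has no stationary point. So the update $\theta\leftarrow\theta+\frac12(\mu_E-\mu_\theta)$ strictly increases it.

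At $u=0$, let $p$ be the probability of the second action and $x$ its log-odds. The update reads $x\leftarrow x+\frac12(1-2p)=x-\frac12\tanh(x/2)$, so $p\to1/2$. The return goes from $-0.006$ toward $-0.3$, while the expert's advantage is $0.206$. Any fixed number of iterates depends continuously on $u$, so the claim holds for small $u>0$. ∎

### A.2 Proof of Theorem 3

We first record two consequences of nondegeneracy.

*Each $\mu_\theta$ is interior to $\mathcal U$.* Otherwise $\pi_\theta$ maximizes $J(\cdot,w)$ for some $w\ne0$. Since $\pi_\theta$ has full support, all optimal advantages then vanish at reachable states. So all policies have the same return, and $\mathcal U$ lies in a hyperplane.

*$V$ is strictly convex.* If (2) vanishes, the two policies agree on reachable states. Then (1) makes $\langle z,\cdot\rangle$ constant on $\mathcal U$, so $z=0$.

Put $k(\theta)=\mathrm{KL}(\pi_{\rm old}\|\pi_\theta)$. By (2), $k$ is strictly convex and $\nabla k(\theta)=\mu_\theta-\mu_{\rm old}$.

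**(a)** Up to a constant, the objective is $-\lambda[V(\theta)-\langle\theta,m\rangle]$, where $m=\mu_{\rm old}+(\mu_E-\mu_{\rm old})/\lambda$ is interior to $\mathcal U$. Since $\mathrm{KL}(\pi\|\pi_0)$ is bounded, (1) shows that $V$ is at least the support function of $\mathcal U$ minus a constant. The bracket is therefore coercive. Its unique minimizer has $\mu_{\theta_{\rm new}}=m$, which is the stated identity. Finally, $\ell_{\rm old}-\lambda k\le\ell$ with equality at $\theta_{\rm old}$, so $\ell$ does not decrease.

**(b)** Let $T=\{k\le c\}$. At a maximizer, the Lagrange condition makes $\mu_\theta-\mu_{\rm old}$ a positive multiple of $\mu_E-\mu_{\rm old}$. So $T$ is safe.

Conversely, let $T$ be safe. Take $\theta\in\partial T$ with an outer normal $n$. Some expert has $\mu_E-\mu_{\rm old}$ equal to a positive multiple of $n$, and for this expert $\theta$ is a maximizer. By Lemma 2, applied with $\pi_{\rm old}$ as the initial policy, $\nabla k(\theta)$ is a multiple of $n$.

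The velocity of a Lipschitz curve in $\partial T$ is orthogonal to every outer normal wherever it exists. Hence $k$ is constant along such curves. For $d\ge2$ they connect $\partial T$, so $k$ equals some $c>0$ on $\partial T$. Since $k$ increases strictly along rays from $\theta_{\rm old}$, we get $T=\{k\le c\}$. ∎

### A.3 Proof of Theorem 4

Note that $\|\hat m_t-m_t\|\le\rho/8$. Fix an iteration that updates the reward, and write
$$\hat x=\hat\mu_k-\hat m_{t_k},\qquad x_k=\mu_{\theta_k}-\hat m_{t_k},\qquad z=-\nabla G(\hat x)/\kappa.$$
The choice of $t_k$ gives $\|\hat x\|\ge\rho$. Also $\|z\|_*=\|\hat x\|/\kappa$ and $\langle z,\hat x\rangle=-\|\hat x\|^2/\kappa$.

**Number of updates.** Let $\Psi_t(\theta)=V(\theta)-\langle\theta,\hat m_t\rangle+\frac\rho8\|\theta\|_*$. This is affine in $t$ and vanishes at $\theta=0$. By (1), $\Psi_0\ge0$ and $\Psi_1\ge-D$. By (3), a reward update changes $\Psi_{t_k}$ by at most
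$$\frac{\|\hat x\|}{\kappa}\Big(-\|\hat x\|+\xi+\frac{\|\hat x\|}{2}+\frac\rho8\Big)\le-\frac{\rho^2}{4\kappa}.$$
Whenever $\Psi_t(\theta)<0\le\Psi_0(\theta)$, the slope in $t$ is negative, so raising $t$ lowers the potential further. The potential thus starts at $0$, never increases and stays at least $-D$. There are at most $4\kappa D/\rho^2=36\kappa D/\Delta^2$ updates.

**Tracking.** Let $y=\mu_{\theta_k+z}-\mu_{\theta_k}$. By (3), $\langle\nabla G(\hat x),y\rangle\le-\kappa\|y\|^2$. Smoothness of $G$ then gives
$$G(x_k+y)\le G(x_k)+\kappa\xi\|y\|-\tfrac\kappa2\|y\|^2\le G(x_k)+\tfrac\kappa2\xi^2.$$
If step 2 finds a valid $t$, as it does at $k=1$, the residual has norm at most $\rho+\xi$. Otherwise $t$ is unchanged, and the squared residual has grown by at most $\kappa\xi^2$. Hence at all iterations
$$\|x_k\|^2\le(9\rho/8)^2+4\kappa^2D\xi^2/\rho^2\le(5\rho/4)^2.$$
The executed policy is therefore within $5\rho/4+\xi+\rho/8\le\Delta/2$ of $m_{t_k}$. ∎

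### A.4 Proof of Theorem 5

**Lemma 10 (paths).** *For a consistent $M$, the policy $\pi_{M,t}$ is well defined and continuous in $t$. Moreover $\pi_{M,0}=\pi_0$ and $\|\mu_M(\pi_{M,t})-m_t^M\|\le\rho$.*

*Proof.* Let $\bar\pi$ witness consistency. Apply (1) in $M$ to $\pi_0$ and to $\bar\pi$. This shows that the objective is at least $-\mathrm{KL}_M(\bar\pi\|\pi_0)+(\rho/2-\rho/3)\|\theta\|_*$, uniformly in $t$. The objective is also strictly convex and jointly continuous. So its minimizer is unique and continuous in $t$, and the soft Bellman recursion is continuous in $\theta$.

At $t=0$ the objective is nonnegative and vanishes at $\theta=0$. For every $t$, optimality gives $m_t^M-\mu_M(\pi_{M,t})\in\partial\psi(\theta_{M,t})$, and these subgradients have norm at most $\rho$. ∎

Write $x=(s,a)$, $q_{k,h}=q_h^{\pi_k}$ and $S_{k,h}=\sum_{1\le j<k}q_{j,h}$. Let $e_h^M(x)$ be the total variation distance between the kernel of $M$ and the true kernel at $(h,x)$.

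**Lemma 11 (confidence sets).** *With probability $1-\delta$, for all $k$, the true model is in $\mathcal C_k$, and every $M\in\mathcal C_k$ satisfies $\sum_xS_{k,h}(x)e_h^M(x)^2\le4\beta_h$ for all $h$.*

*Proof.* Fix $h$ and $P\in\mathcal P_h$. Let $f(x)=1-\sum_{s'}\sqrt{P(s'|x)P_h(s'|x)}$. Let $L_k$ be the log-likelihood ratio of $P$ to $P_h$ on the step-$h$ transitions before episode $k$.

Given the past, the square root of the likelihood ratio in episode $j$ has mean $1-\langle q_{j,h},f\rangle\le e^{-\langle q_{j,h},f\rangle}$. So $\exp(L_k/2+\langle S_{k,h},f\rangle)$ is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability $1-\delta$,
$$L_k/2+\langle S_{k,h},f\rangle\le\beta_h\qquad\text{for all }k,h,P.$$
Thus $L_k\le2\beta_h$. The true model is consistent, so it is never deleted. A surviving kernel has $L_k\ge-2\beta_h$, which gives $\langle S_{k,h},f\rangle\le2\beta_h$. Squared total variation is at most $2f$. ∎

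We work on the event of Lemma 11.

**Tracking.** The sets $\mathcal C_k$ shrink, so $W_{k+1}\le W_k$. The set of pairs $(M,t)$ that qualify in step 3 therefore shrinks, and $t_k$ is nondecreasing.

If $t_k=0$, the executed policy is $\pi_0$. If $t_k>0$, then $W_k(\pi_0)<\rho$, and continuity gives $W_k(\pi_k)=\rho$. With $\pi_k=\pi_{M,t}$,
$$\|\mu(\pi_k)-m_t\|\le W_k(\pi_k)+\|\mu_M(\pi_k)-m_t^M\|+(1-t)W_k(\pi_0)+t\|\hat\mu_E-\mu_E\|\le3\rho=\Delta/2.$$
The same bound holds for the output, with $t=1$.

**Number of episodes.** Every executed policy has $W_k(\pi_k)\ge\rho$. So some $M'_k\in\mathcal C_k$ has $\|\mu_{M'_k}(\pi_k)-\mu(\pi_k)\|\ge\rho/2$. Couple the two processes step by step, use $\|\Phi\|\le1$, and write $e_{k,h}=e_h^{M_k'}$. Over $K$ episodes this gives
$$K\rho/4\le\sum_{k\le K}\sum_{h,x}q_{k,h}(x)\,e_{k,h}(x).\tag{4}$$

Let $c_h(x)=\max_\pi q_h^\pi(x)$, and discard points where it is zero. For fixed $(h,x)$, the terms with $S_{k,h}(x)<c_h(x)$ sum to at most $2c_h(x)$. Together they contribute at most $2HC$.

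For the remaining terms, $q_{k,h}\le c_h\le S_{k,h}$. Since $u\le2\log(1+u)$ on $[0,1]$,
$$\sum_k\frac{q_{k,h}(x)^2}{S_{k,h}(x)}\le2c_h(x)\sum_k\log\frac{S_{k+1,h}(x)}{S_{k,h}(x)}\le2c_h(x)\log K.$$
Cauchy–Schwarz over $(k,h,x)$ and Lemma 11 now turn (4) into
$$K\rho/4\le2HC+\sqrt{2HC\log K}\,\sqrt{4BK}.$$
So either $K\le16HC/\rho$ or $K\le512\,HCB\rho^{-2}\log K$. ∎

### A.5 Proof of Theorem 6

Put $\rho=\Delta/24$. Run $\pi_0$ for $O(\rho^{-2}\log(d/\delta))$ episodes to estimate $\mu_0$ within $\rho$. The estimated line $\hat m_t$ is then within $\rho$ of $m_t$.

**A pessimistic model.** By [24, Theorem 1], the frequency $\hat p$ of an event of probability $p$ in $n$ independent trials satisfies $|\hat p-p|\le\sqrt{2\hat p\iota/n}+3\iota/n$ with probability at least $1-3e^{-\iota}$. Take a union bound over transitions and visit counts, with $\iota$ logarithmic.

Let $P^-$ be the running maximum of the resulting nonnegative lower confidence bounds. Then $P^-\le P$. At a pair visited $n$ times, the missing mass is at most
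$$b=\min\{1,\ \sqrt{2|\mathcal S|\iota/n}+3|\mathcal S|\iota/n\}.$$
Send this mass to an absorbing dummy state that carries the features of one fixed state-action pair.

In this model, let $u(\pi)$ be the probability of reaching the dummy state, and let $\mu^-(\pi)$ be the feature expectation. Both are linear in the occupancy measure. For each $\pi$, $u(\pi)$ never increases over time. Coupling gives
$$\|\mu^-(\pi)-\mu(\pi)\|\le2u(\pi),\qquad u(\pi)\le\mathbb E^\pi\sum_hb(s_h,a_h).$$

**The algorithm.** Execute $\pi_0$ until $u(\pi_0)\le\rho$, and start from $t=0$. In each later episode, solve two linear programs.

1. Raise $t$ as far as possible, subject to some policy having $u\le\rho$ and $\|\mu^--\hat m_t\|\le3\rho$. Keep $t$ if it cannot be raised. If $t=1$, output that policy.
2. Execute a Markov policy with $u=\rho$ and $\|\mu^--\hat m_t\|\le9\rho$.

**The second program is feasible.** Let $\pi'$ be the policy that certified the current $t$, initially $\pi_0$. Its true distance to $\hat m_t$ is at most $5\rho$. In the current model it therefore has $u\le\rho$ and distance at most $7\rho$.

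The mixture $\pi''=(1-t)\pi_0+t\pi_E$ has distance at most $2u(\pi'')+\rho$ in the current model. Also $u(\pi'')\ge\rho$, since otherwise $t$ could be raised. Mix $\pi'$ and $\pi''$ so that $u=\rho$. The result has distance at most $9\rho$, and some Markov policy has the same occupancy measure.

**Conclusion.** Each executed policy is within $12\rho=\Delta/2$ of $m_t$, as is the output. Each episode after the initial estimation has $u\ge\rho$. Azuma's inequality and summation of $b$ over visit counts give
$$K\rho\le\tilde O\big(H\sqrt{|\mathcal S|^2|\mathcal A|K}+H|\mathcal S|^2|\mathcal A|\big),$$
which yields the stated bound. ∎

### A.6 Proof of Theorem 7

**Construction.** Put $\alpha=16\Delta\le1/16$. The initial state is a uniform context $x\in[N]$. There are also four absorbing states $(b,y)\in\{0,1\}^2$. At each step $h<H$, a context offers three kinds of action.

- *Wait* stays at $x$. At step $H-1$ it acts as *quit*.
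- *Quit* moves to $(0,y)$, where $y\sim\mathrm{Bernoulli}(1/2)$.
- *Try $a$*, for $a\in[A]$, moves to $(1,y)$. Here $y\sim\mathrm{Bernoulli}(1/2)$ if $(x,a)$ is marked at step $h$, and $y\sim\mathrm{Bernoulli}(1/2-\alpha)$ otherwise.

The only nonzero feature is $(b,y)$ at step $H$, with the $\ell_\infty$ norm. The policy $\pi_0$ quits with probability $1-\alpha$ and is otherwise uniform.

Let $\mathcal P_h$ consist of the kernels with at most $2m$ marks. Then $\log|\mathcal P_h|\le2m\log(NA+1)$, which gives the bound on $B$. The contexts and the four absorbing states give $C\le5(A+2)$.

Give each context one mark $z_x=(h,a)$, independently and uniformly among $L=(H-1)A$ possibilities. By a Chernoff bound, the model is in the class with probability at least $1-He^{-m/3}\ge9/10$. The expert waits and then tries the marked action. It is optimal for both coordinates, and $\mu_E=(1,1/2)$ reveals nothing about $z$.

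**Success requires finding marks.** Let $p(x,i)$ be the probability that the output tries possibility $i$ in context $x$. Let $F=\frac1N\sum_xp(x,z_x)$. Under the second reward, a policy's return is $1/2-\alpha\Pr(\text{unmarked try})$. For $\pi_0$ this is at least $1/2-\alpha^2$.

Under either (i) or (ii), the output tries with probability at least $1/2$. It makes an unmarked try with probability at most $\alpha+\Delta/\alpha\le1/8$. So $F\ge3/8$ on success, and
$$\mathbb EF\ge\tfrac38\cdot\tfrac34\cdot\tfrac9{10}>\tfrac14.$$

**Finding marks is slow.** Fix $x$ and the other marks. The demonstrations contain $x$ with probability at most $1/16$. Condition on their not containing it, so that they are independent of $z_x$.

Let $Q$ be the law of the interaction when $x$ has no mark, and let $Q_i$ be its law when $z_x=i$. If $T_i$ counts the tries of $i$ at $x$, then
$$\mathrm{KL}(Q\|Q_i)\le4\alpha^2\,\mathbb E_QT_i,\qquad \sum_i\mathbb E_QT_i\le K/N.$$
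Pinsker's and Jensen's inequalities give
$$\frac1L\sum_i\mathbb E_{Q_i}p(x,i)\le\frac1L+\sqrt{\frac{2\alpha^2K}{NL}}.$$
Averaging over $x$ gives $1/4<1/16+1/16+\sqrt{2\alpha^2K/(NL)}$. Hence $K\ge NL/(128\alpha^2)=2^{-15}NL/\Delta^2$. ∎

### A.7 Proof of Theorem 9

**(a)** Let $n=\lceil400/\Delta^2\rceil$ and $\theta_1=0$. Set $\theta_{k+1}=\theta_k+\bar D(\mu_E-\Phi_k)$, where $\Phi_k$ comes from one rollout of $\pi_{\theta_k}$. All iterates have norm at most $2n\bar D$.

By (1), $\langle\theta,\mu_E-\mu_\theta\rangle\le D$. So $\mathbb E\|\theta_{k+1}\|^2\le\mathbb E\|\theta_k\|^2+6\bar D^2$. The average of the $\Phi_k$ is thus within $\sqrt{6/n}$ of $\mu_E$ in root mean square. It is also within $1/\sqrt n$ of the average of the $\mu_{\theta_k}$. By Markov's inequality, the uniform mixture of the iterates has gap at most $\Delta/2$ with probability $7/8$.

For stability, execute the current iterate with probability $\Delta/4$, and $\pi_0$ otherwise. These mixtures are within $\Delta/2$ of $m_0$. With probability $7/8$, the $n$ rollouts arrive within $32n/\Delta$ episodes.

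**(b) Construction.** Put $N=\lfloor1/(64\Delta^2)\rfloor$ and $K=\lfloor N/(300\Delta)\rfloor$. Suppose a learner succeeds within $K$ episodes. Draw distinct indices $c_1,\dots,c_N$ uniformly from $[d-1]$, and use basis vectors $e_0,\dots,e_{d-1}$. The first action determines the second state, which carries the only nonzero feature.

| Action | Feature of the next state |
|---|---|
| $0$ | $0$ |
| $i\in[N]$ | $(e_0+e_{c_i})/\sqrt2$ |
| $N+1$ | $e_0/\sqrt2$ |

Let $\pi_0(i)\propto\xi^i$, where $\xi$ is a sufficiently small constant multiple of $\Delta^4$. The expert plays $N+1$ and then follows $\pi_0$, so $D=O(N\log(1/\xi))$.

The expert is optimal for each reward $-e_{c_i}$ and for $-N^{-1/2}\sum_ie_{c_i}$. Drawdown at most $\Delta$ therefore forces the action probabilities $p_i$ of every policy in the run to satisfy
$$p_i\le\sqrt2\Delta+\xi\le2\Delta\quad(i\in[N]),\qquad \sum_{i\in[N]}p_i\le\sqrt{2N}\Delta+2\xi\le\tfrac14.\tag{5}$$

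**An idealized process.** At *level* $j<N$, the indices $c_1,\dots,c_j$ have been seen. Replace $\pi_\theta$ by a policy $\tilde\pi_\theta$ that uses only actions $0,\dots,j+1$ and treats $\theta_{c_{j+1}}$ as zero. Drawing action $j+1$ reveals $c_{j+1}$ and raises the level. The process starts at level $0$ and halts if it reaches level $N$.

In this process, the unseen indices remain uniformly distributed given the history. If $|\theta_{c_i}|\le\xi$ for all $i>j$, the softmax weights show that $\pi_\theta$ and $\tilde\pi_\theta$ are within $O(\xi)$ in total variation. At most $R^2/\xi^2$ coordinates of $\theta$ exceed $\xi$ in absolute value. For large enough $d$, the condition therefore fails with conditional probability at most $\xi$.

Let $\epsilon_k$ be this total variation distance, averaged over the learner's $k$-th mixture. Count the output as the last mixture. Then $\mathbb E\sum_k\epsilon_k=O(K\xi)\le\Delta/100$. Each of the following events has probability at least $0.99$.

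1. Under a stepwise maximal coupling, the real and idealized processes agree until the latter ends.
2. Every $\epsilon_k$ is at most $\Delta$.
3. Fewer than $N$ level increases occur in episodes where the idealized probability of an increase is at most $3\Delta$.

The last claim follows from Markov's inequality, since the expected number of such increases is at most $3\Delta K\le N/100$.

**Contradiction.** With positive probability, all three events hold and the learner succeeds. By (5) and event 2, every episode then has an idealized increase probability of at most $3\Delta$. By event 3, the final level is below $N$.

The idealized output never plays $N+1$, so the real output plays it with probability at most $\Delta$. By (5), the gap in coordinate $e_0$ is at least $(3/4-\Delta)/\sqrt2>1/2$, which contradicts success. The learner therefore needs more than $K=\Omega(\Delta^{-3})$ episodes. ∎
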